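\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cJ{\mathcal J}\def\cK{\mathcal K}
\def\cM{\mathcal M}\def\cN{\mathcal N}\def\cP{\mathcal P}\def\cR{\mathcal R}
\def\cT{\mathcal T}\def\cU{\mathcal U}
\def\bE{\mathbb E}\def\bN{\mathbb N}\def\bP{\mathbb P}
\def\bQ{\mathbb Q}\def\bR{\mathbb R}
\def\fb{\mathfrak b}\def\fd{\mathfrak d}
\def\HS{\mathrm{HS}}\def\TV{\mathrm{TV}}\def\wt{\widetilde\theta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dom}{dom}

\title{Trajectory Fitting for SPDEs with Unknown Conservative Dynamics:\\
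a Sharp Criterion under Additive White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize\noindent
\begin{tabular}{l p{340pt}}
\hline\\[-.5em]
\textsc{Abstract}: &
We consider the linear equation $du+(\theta\cA_1+\cA_0)u\,dt=\sigma\,dW$ with
nondegenerate space-time white noise. Only $\cA_1$ is known, and it is positive
and self-adjoint with compact inverse. The operator $\cA_0$ is constant in time
and its symmetric part is of lower order. Its antisymmetric part may have any
order and need not commute with $\cA_1$, provided the equation is well posed and
obeys the energy identity. We prove that one rule can recover the viscosity
$\theta$ from a single path on a finite time interval, for all such $\cA_0$, if
and only if $\cA_1^{-1}$ is Hilbert--Schmidt. For the Laplacian this means
$d\le3$. In that case $\theta$ is an iterated limit of explicit trajectory
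fitting estimators. Otherwise, a random antisymmetric operator imitates any
larger viscosity up to an arbitrarily small error in total variation. We also
show that, in every dimension, no estimator based on the first $N$ Fourier modes
is consistent for all $\cA_0$ as $N\to\infty$.\\[.5em]
\textsc{Keywords}: & stochastic partial differential equations, trajectory
fitting estimator, energy identity, eddy viscosity, nuisance parameter\\
\textsc{MSC2020}: & 60H15, 62M05, 47D06\\[.5em]
\hline
\end{tabular}}

\section{Introduction}

This paper asks how much of a linear stochastic partial differential equation
(SPDE)
\[
du+(\theta\cA_1+\cA_0)u\,dt=\sigma\,dW
\]
has to be known in order to find the viscosity $\theta$ from one path, observed
on a finite time interval. In the spectral approach of Huebner and Rozovskii
\cite{HR}, both operators are known and have common eigenfunctions, and the
maximum likelihood estimator (MLE) built from $N$ Fourier modes converges to
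$\theta$ under a condition on their orders. Lototsky and Rozovskii \cite{LR}
treat known operators that do not commute. Later work allows terms that the
statistician does not know, or does not use: see \cite{CGH,PS} for the spectral
approach, and \cite{AR,ATW} for local measurements. Such terms are required to be
subordinated to $\cA_1$, so that they fade at small scales. Pasemann and
Rei{\ss} \cite{PR} obtain information bounds for general normal generators, and
estimators for parametric families of commuting ones.

Our starting point is the trajectory fitting estimator (TFE) of Cialenco, Gong
and Huang \cite{CGH18}, who adapted a method of Kutoyants \cite{Kut} to
diagonalizable SPDEs. Their motivation was the lack of alternatives to the MLE
for equations that are not diagonalizable. Their estimator contains no stochastic
integral, and it is obtained by fitting the balance of the energies $u_k^2$. Now,
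the antisymmetric part of $\cA_0$, which describes incompressible transport,
rotation or dispersion, does not enter the balance of the total energy. This
suggests that trajectory fitting might find $\theta$ with no knowledge of the
conservative dynamics, however strong it is. There is a physical reason for
doubt. Conservative terms carry energy to small scales, where it is dissipated
quickly, and so they produce an \emph{eddy viscosity}; see, for instance,
\cite{FP}. Can one path separate it from the true viscosity?

We answer this question for nondegenerate white noise, and for time-independent
operators $\cA_0$ that obey the energy identity and have a symmetric part of
lower order. Let $\nu_k$ be the eigenvalues of $\cA_1$. Then $\theta$ can be
recovered without knowing $\cA_0$ if and only if
\begin{equation}\label{eq:HS}
\sum_{k=1}^\infty\nu_k^{-2}<\infty .
\end{equation}
For $\cA_1=-\Delta$ the condition is $d\le3$. This contrasts with the classical
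theory, in which the coefficient of the Laplacian is recovered in every
dimension. To our knowledge, the earlier results that allow an unknown $\cA_0$
all restrict its order, and neither half of the criterion has appeared before.

The estimator fits the energy identity to empirical time correlations computed on
two separate time windows. It uses an iterated limit, and we prove that the usual
single limit in the number of modes cannot work in any dimension. Our
counterexamples are nonlocal operators, so they do not preclude estimation within
smaller classes, such as differential operators. Noise with a compact covariance
operator is not treated.

Several ideas are borrowed. That correlations solve the noise-free equation is
Onsager's regression principle. Splitting the data to remove the bias of a
quadratic functional, and using random signs for lower bounds, are standard in
nonparametric statistics \cite{BR,IS}. We also use the volume contraction
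argument from the theory of attractors \cite[Chapter V]{Tem}, and the
controllability argument behind the strong Feller property \cite{DPZ}.

Section~\ref{sec:setup} contains the assumptions, the estimator, and a reduction
to stationary solutions. The criterion is stated in Section~\ref{sec:main} as
Theorem~\ref{thm:main}. It follows from exact recovery
(Theorem~\ref{thm:recover}) and from the construction of a hidden eddy viscosity
(Theorem~\ref{thm:hide}). Theorem~\ref{thm:finite} concerns the single limit.
Examples are given in Section~\ref{sec:ex}. The Appendix contains the technical
proofs and the classical results that we use.

\section{Setup of the problem and some auxiliary results}\label{sec:setup}

Let $H$ be a real separable Hilbert space, and let $W$ be a standard cylindrical
Brownian motion in $H$ on a stochastic basis
$(\Omega,\mathscr F,\{\mathscr F_t\},\bP)$. For a fixed $T>0$ we consider
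\begin{equation}\label{eq:main}
du(t)+(\theta\cA_1+\cA_0)u(t)\,dt=f(t)\,dt+\sigma\,dW(t),\qquad u(0)=u_0,
\quad t\in[0,T],
\end{equation}
where $\theta>0$. The forcing $f$ is included because it costs nothing. We make
the following assumptions.
\begin{enumerate}[(i)]
\item $\cA_1$ is self-adjoint, and $\cA_1h_k=\nu_kh_k$ for an orthonormal basis
$\{h_k\}_{k\in\bN}$, with $0<\nu_1\le\nu_2\le\dots\to\infty$. We put
$\Lambda:=\cA_1^{1/2}$ and $V:=\dom(\Lambda)$, and write $P_N$ for the projection
on the span of $h_1,\dots,h_N$.
\item The sum $\theta\cA_1+\cA_0$ stands for an operator $\cA$ with
$\dom(\cA)\subset V$, such that $-\cA$ generates a strongly continuous semigroup
$\{S_t\}$ on $H$, and
\[
(\cA h,h)=\fd(h,h),\quad h\in\dom(\cA),\qquad
\fd(h,h'):=\theta(\Lambda h,\Lambda h')+\fb(h,h').
\]
Here $\fb$ is a symmetric bilinear form on $V$ such that
$|\fb(h,h)|\le K\|\Lambda h\|^{2\alpha}\|h\|^{2-2\alpha}$ for some $K\ge0$ and
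$\alpha\in[0,1)$.
\item $\sigma$ is a bounded operator on $H$ with a bounded inverse.
\item $u_0\in H$, and $f$ is progressively measurable with
$\int_0^T\|f(t)\|^2dt<\infty$ a.s.
\end{enumerate}
Only $\cA_1$ is known. We call any choice of the remaining objects a
\emph{model}. The form $\fb$ is the symmetric part of $\cA_0$. It has to be
restricted, since otherwise $\cA_0$ could be a multiple of $\cA_1$. No bound is
imposed on the antisymmetric part. By Young's inequality,
\begin{equation}\label{eq:young}
|\fb(h,h)|\le K\big(\mu^{\alpha-1}\|\Lambda h\|^2+\mu^\alpha\|h\|^2\big),
\qquad\mu>0 .
\end{equation}

The solution need not take values in $H$. It is defined through its Fourier modes
\[
u_k(t)=(S_tu_0,h_k)+\int_0^t(S_{t-s}f(s),h_k)\,ds
+\int_0^t\big(\sigma^*S_{t-s}^*h_k,dW(s)\big),
\]
of which we take progressively measurable versions. The observation is
$u=(u_k)_{k\in\bN}$, an element of the Polish space $L^2(0,T)^{\bN}$. The modes
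are in general dependent, and we do not assume that they are semimartingales.

\subsection{Trajectory fitting on two windows}

Put $\ell:=T/12$, and cut four separated windows out of the path:
\[
u^{(i)}(t):=u\big((3i-2)\ell+t\big),\qquad t\in[0,2\ell],\quad i=1,2,3,4.
\]
For $r\in[0,\ell]$, define the empirical correlations
\[
v_{jk}(r):=\sqrt{\nu_j}\int_0^\ell u^{(1)}_j(t)u^{(1)}_k(t+r)\,dt,\qquad
v'_{jk}(r):=\sqrt{\nu_j}\int_0^\ell u^{(2)}_j(t)u^{(2)}_k(t+r)\,dt .
\]
The motivation is as follows. For a stationary solution, the function
$r\mapsto\sum_k\bE v_{jk}(r)h_k$ solves the noise-free equation. It therefore
obeys the energy identity, from which the antisymmetric part of $\cA_0$ is
absent. Squaring $v_{jk}$ would create a bias, so we use the product
$v_{jk}v'_{jk}$. For $\tau\in(0,\ell]$ and $n,N\in\bN$, let
\begin{gather*}
\Phi_{n,N}(r):=\sum_{j=1}^n\sum_{k=1}^Nv_{jk}(r)v'_{jk}(r),\qquad
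X_{\tau,n,N}:=\Phi_{n,N}(0)-\Phi_{n,N}(\tau),\\
Y_{\tau,n,N}:=2\sum_{j=1}^n\sum_{k=1}^N\nu_k\int_0^\tau v_{jk}(r)v'_{jk}(r)\,dr .
\end{gather*}
The observed trajectory is $\Phi_{n,N}(r)$, and the artificial one is
$\Phi_{n,N}(0)-\theta Y_{r,n,N}$. Matching them at $r=\tau$ gives the
\emph{two-window TFE}
\begin{equation}\label{eq:TFE}
\wt_{\tau,n,N}:=\frac{X_{\tau,n,N}}{Y_{\tau,n,N}},\qquad
\wt_\tau:=\lim_{n\to\infty}\lim_{N\to\infty}\wt_{\tau,n,N}.
\end{equation}
The other two windows are used only to select the lag. Let
$\tau_i:=2^{-i}\ell$, $i\in\bN$, and
\begin{equation}\label{eq:pilot}
Z_i:=\frac1{\tau_i}\sum_{l=1}^{2^i}\Big(\sum_{j=1}^\infty\nu_j
\int_{(l-1)\tau_i}^{l\tau_i}u_j^{(3)}(t)u_j^{(4)}(t)\,dt\Big)^2,\qquad
i(q):=\min\{i:Z_i\ge4^q\}.
\end{equation}
Undefined ratios and limits are set to zero, and $i(q):=q$ if the set in
\eqref{eq:pilot} is empty. All these statistics are then Borel functions of $u$
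that involve only $\cA_1$ and $T$.

\subsection{Reduction to independent stationary solutions}\label{sec:red}

We say that $\cA$ is \emph{coercive} if
$\fd(h,h)\ge\frac\theta2\|\Lambda h\|^2$ on $V$. Then
$\|S_t\|\le e^{-\theta\nu_1t/2}$. With a two-sided $W$, the equation with $f=0$
has the stationary solution
$u_k(t)=\int_{-\infty}^t(\sigma^*S^*_{t-s}h_k,dW(s))$. For this solution put
\[
C:=\int_0^\infty S_t\sigma\sigma^*S_t^*\,dt,\qquad z_k:=\sqrt{\nu_k}\,u_k,
\qquad\Gamma_{kj}(r):=\bE\,z_k(t+r)z_j(t).
\]
Thus $\Gamma_{kj}(r)=\Gamma_{jk}(-r)=\sqrt{\nu_j\nu_k}\,(S_rCh_j,h_k)$ for
$r\ge0$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:det}
Assume \emph{(i)--(iii)} and \eqref{eq:HS}, and let $\cA$ be coercive.
\begin{enumerate}[\upshape(a)]
\item Let $x(t)=S_th+\int_0^tS_{t-s}g(s)\,ds$, where $h\in H$ and $g$ is locally
square integrable in $H$. Then $x$ is locally square integrable in $V$, and
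\begin{equation}\label{eq:energy}
\|x(t)\|^2+2\int_0^t\fd(x,x)\,ds=\|h\|^2+2\int_0^t(g,x)\,ds .
\end{equation}
\item $\|S_t\|_\HS^2\le\sum_ke^{-\theta\nu_kt}$, and $C$ is injective and
Hilbert--Schmidt.
\item $\Gamma_{kj}(r)=\frac1{2\pi}\int e^{i\omega r}F_{kj}(\omega)\,d\omega$,
where $F(\omega)\ge0$ and $\kappa:=\sup_\omega\|F(\omega)\|_\HS<\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dec}
Assume \emph{(i)--(iv)} and \eqref{eq:HS}. There is a coercive operator
$\bar\cA$ that satisfies \emph{(ii)} with the same $\theta$, differs from $\cA$
by an operator of finite rank, and has the following property. The law of
$(u^{(1)},\dots,u^{(4)})$ is absolutely continuous with respect to the law of
four independent stationary solutions, on $[0,2\ell]$, associated with $\bar\cA$
and $\sigma$. If $\fb=0$, one can take $\bar\cA=\cA$.
\end{lemma}

Convergence almost surely and convergence in probability pass to absolutely
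continuous laws. So, to study \eqref{eq:TFE} under \eqref{eq:HS}, we may assume
that $\cA$ is coercive and that the four windows are independent stationary
solutions. We call this the \emph{stationary setting}. In it we write $u,u'$ for
$u^{(1)},u^{(2)}$, and we mark with a prime all objects attached to $u'$.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cA_1$ satisfy \emph{(i)}, and let $T>0$. The following are equivalent.
\begin{enumerate}[\upshape(a)]
\item $\sum_k\nu_k^{-2}<\infty$.
\item There is a Borel function of $u$ that equals $\theta$ almost surely in
every model satisfying \emph{(ii)--(iv)}.
\item There is a sequence of Borel functions of $u$ that converges to $\theta$ in
probability in every model with $\sigma=I$, $u_0=0$, $f=0$ and a bounded
antisymmetric $\cA_0:V\to V^*$.
\end{enumerate}
\end{theorem}

The models in (c) satisfy (ii) by Example~\ref{ex:abs}, so (b) implies (c).
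Theorem~\ref{thm:recover} shows that (a) implies (b), and Theorem~\ref{thm:hide}
shows that (c) implies (a).

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The notation $a\lesssim b$
means $a\le cb$, where $c$ depends only on the model and on $T$. In the
stationary setting, let
\[
\beta_j:=\nu_j\|Ch_j\|^2,\qquad B_n:=\sum_{j\le n}\beta_j,\qquad
B_\infty:=\lim_nB_n .
\]
Applying \eqref{eq:energy} with $h=Ch_j$ and $g=0$, we get
\begin{equation}\label{eq:Gamma}
\sum_{k=1}^\infty\int_0^\infty\Gamma_{kj}(r)^2\,dr\le\beta_j/\theta .
\end{equation}
The first technical result says that the variances of our statistics are at most
of order $B_n$, however large the antisymmetric part is. Its proof is in the
Appendix.

\begin{proposition}\label{prop:mom}
In the stationary setting, $X_{\tau,n,N}$ and $Y_{\tau,n,N}$ converge as
$N\to\infty$, almost surely and in $L^2$. Their limits satisfy
\begin{align}
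\bE X_{\tau,n}&=\ell^2\sum_{j\le n}\nu_j
\big(\|Ch_j\|^2-\|S_\tau Ch_j\|^2\big),\label{eq:EX}\\
\bE Y_{\tau,n}&=2\ell^2\sum_{j\le n}\sum_{k=1}^\infty
\int_0^\tau\Gamma_{kj}(r)^2\,dr.\label{eq:EY}
\end{align}
Moreover, for $0\le m<n$, with $X_{\tau,0}=Y_{\tau,0}=0$,
\begin{equation}\label{eq:var}
\Var(X_{\tau,n}-X_{\tau,m})+\Var(Y_{\tau,n}-Y_{\tau,m})\lesssim B_n-B_m .
\end{equation}
\end{proposition}

\subsection{Exact recovery by the TFE}

Proposition~\ref{prop:mom} suffices when $B_\infty=\infty$. When $B_\infty$ is
finite, the information has to come from short lags. In that case we use
\[
\psi(\tau)^2:=\frac1\tau\int_0^\tau\sum_{j,k}\Gamma_{kj}(r)^2\,dr,\qquad
J_n(E):=\sum_{j\le n}\int_Ez_j(t)z_j'(t)\,dt ,
\]
where $E$ is a bounded interval. If $E$ has length at most $\tau$, then
\begin{equation}\label{eq:J}
\bE J_n(E)^2=\int_E\int_E\sum_{j,k\le n}\Gamma_{kj}(t-s)^2\,dt\,ds
\le2\tau^2\psi(\tau)^2 .
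\end{equation}
If $B_\infty<\infty$, then $\psi(\tau)<\infty$ by \eqref{eq:Gamma}, and
Lemma~\ref{lem:series}(b) shows that $J_n(E)$ converges, almost surely and in
$L^2$, to a limit $J(E)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:short}
In the stationary setting, assume that $B_\infty<\infty$. Then:
\begin{enumerate}[\upshape(a)]
\item $\tr C<\infty$;
\item for all $\tau\in(0,\ell]$, $n\in\bN$ and $\mu\ge1$,
\[
\|X_{\tau,n}-\theta Y_{\tau,n}\|_2\lesssim
\mu^{\alpha-1}\|Y_{\tau,n}\|_2+\mu^\alpha\tau\psi(\tau);
\]
\item $\|J([0,\tau])\|_2/\tau\to\infty$, and hence $\psi(\tau)\to\infty$, as
$\tau\to0$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Exact recovery]\label{thm:recover}
Assume \emph{(i)--(iv)} and \eqref{eq:HS}. For every $\tau\in(0,\ell]$, the
limits in \eqref{eq:TFE} exist almost surely. Moreover, $\wt_\tau\to\theta$ in
probability as $\tau\to0$, and
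\[
\lim_{q\to\infty}\wt_{\tau_{i(q)}}=\theta,\qquad\bP\text{-a.s.}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dec} we may work in the stationary setting. The variables
$X_{\tau,n}$ and $Y_{\tau,n}$ belong to the space $\cP_4$ of
Theorem~\ref{thm:tools}. Since $\bE Y_{\tau,n}>0$, part (b) of that theorem gives
$Y_{\tau,n}\ne0$ a.s. Thus the inner limit in \eqref{eq:TFE} is
$X_{\tau,n}/Y_{\tau,n}$.

\medskip\noindent\textit{Step 1: the case $B_\infty=\infty$.}
Fix $\tau$. By \eqref{eq:var} and Lemma~\ref{lem:series}(a), both
$X_{\tau,n}-\bE X_{\tau,n}$ and $Y_{\tau,n}-\bE Y_{\tau,n}$ are $o(B_n)$ a.s. By
\eqref{eq:EX},
\[
\bE X_{\tau,n}\ge\ell^2(1-e^{-\theta\nu_1\tau})B_n .
\]
The energy identity, \eqref{eq:young} and \eqref{eq:Gamma} give, for every
$\mu>0$,
\begin{align*}
|\bE X_{\tau,n}-\theta\,\bE Y_{\tau,n}|
&=2\ell^2\Big|\sum_{j\le n}\nu_j\int_0^\tau\fb(S_rCh_j,S_rCh_j)\,dr\Big|\\
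&\lesssim\mu^{\alpha-1}B_n
+\mu^\alpha\sum_{k}\frac1{\nu_k}\sum_{j\le n}\int_0^\tau\Gamma_{kj}(r)^2\,dr .
\end{align*}
In the last sum, the terms with $k>m$ contribute at most $B_n/(\theta\nu_m)$.
Each remaining term is bounded in $n$, because
\[
\sum_j\int_\bR\Gamma_{kj}(r)^2\,dr=\frac1{2\pi}\int(F(\omega)^2)_{kk}\,d\omega
\le\kappa\,\Gamma_{kk}(0).
\]
Letting $n$, then $m$, then $\mu$ tend to infinity, we find
$\bE X_{\tau,n}-\theta\,\bE Y_{\tau,n}=o(B_n)$. Hence $\wt_\tau=\theta$ a.s. for
every $\tau$. There are only countably many lags $\tau_i$, so the theorem holds
in this case.

\medskip\noindent\textit{Step 2: the case $B_\infty<\infty$, with a deterministic
lag.}
By Proposition~\ref{prop:mom} and Lemma~\ref{lem:series}(a), $X_{\tau,n}$ and
$Y_{\tau,n}$ converge a.s. and in $L^2$ to some $X_\tau,Y_\tau\in\cP_4$, and
\[
\|Y_\tau\|_2\ge\bE Y_\tau=2\ell^2\tau\psi(\tau)^2>0 .
\]
In particular $\wt_\tau=X_\tau/Y_\tau$ a.s. Suppose that $\psi(\tau)\ge1$, and
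put $\delta:=\psi(\tau)^{\alpha-1}$. Lemma~\ref{lem:short}(b) with
$\mu=\psi(\tau)$ yields
$\|X_\tau-\theta Y_\tau\|_2\lesssim\delta\|Y_\tau\|_2$. By
Theorem~\ref{thm:tools}(b) and Chebyshev's inequality,
\begin{equation}\label{eq:dev}
\begin{split}
\bP\big(|\wt_\tau-\theta|>\delta^{1/2}\big)
&\le\bP\big(|Y_\tau|\le\delta^{1/4}\|Y_\tau\|_2\big)
+\bP\big(|X_\tau-\theta Y_\tau|>\delta^{3/4}\|Y_\tau\|_2\big)\\
&\lesssim\delta^{1/16}.
\end{split}
\end{equation}
Lemma~\ref{lem:short}(c) now gives $\wt_\tau\to\theta$ in probability.

\medskip\noindent\textit{Step 3: the case $B_\infty<\infty$, with the selected
lag.}
The sequence $Z_i$ is a.s. nondecreasing, since $(a+b)^2\le2(a^2+b^2)$. By
stationarity and \eqref{eq:J},
\[
\bE Z_i=\ell\,\tau_i^{-2}\,\bE J([0,\tau_i])^2\le2\ell\,\psi(\tau_i)^2 .
\]
Lemma~\ref{lem:short}(c) shows that $\bE Z_i\to\infty$. As $Z_i\in\cP_4$,
Theorem~\ref{thm:tools}(b) gives $Z_i\to\infty$ in probability, and so almost
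surely. Hence the minimum in \eqref{eq:pilot} is over a nonempty set.

The set $\mathcal I_q:=\{i:\bE Z_i\le2^q\}$ is finite. If it is not empty,
Markov's inequality at its largest element gives
$\bP(i(q)\in\mathcal I_q)\le2^{-q}$. For $i\notin\mathcal I_q$ we have
$\psi(\tau_i)^2\ge2^q/(2\ell)$. Put $\delta_q:=(2^q/(2\ell))^{(\alpha-1)/2}$.
Since $i(q)$ is independent of the first two windows, \eqref{eq:dev} implies, for
large $q$,
\[
\bP\big(|\wt_{\tau_{i(q)}}-\theta|>\delta_q^{1/2}\big)
\lesssim2^{-q}+\delta_q^{1/16}.
\]
The right-hand side is summable, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{remark}\label{rem:fixed}
The limit in $\tau$ is often unnecessary. Assume \eqref{eq:HS}, let
$\cA_0:V\to V^*$ be bounded, and let $\sum_k\nu_k^{-1}=\infty$, as for the
Laplacian with $d=2,3$. In the stationary setting, \eqref{eq:energy} gives
\[
|(S_th-h,h_k)|\lesssim\sqrt{\nu_k}\int_0^t\|\Lambda S_sh\|\,ds
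\lesssim\sqrt{\nu_kt}\,\|h\| .
\]
Taking $h=h_k$, we obtain $(Ch_k,h_k)\gtrsim1/\nu_k$, so $\tr C=\infty$. By
Lemma~\ref{lem:short}(a), Step~1 applies, and $\wt_\tau=\theta$ a.s. for each
$\tau$. If in addition $\fb=0$, then $\bE X_{\tau,n}=\theta\,\bE Y_{\tau,n}$, and
\eqref{eq:var} gives $X_{\tau,n}/Y_{\tau,n}-\theta=O_\bP(B_n^{-1/2})$.
\end{remark}

\subsection{An eddy viscosity that cannot be detected}

In the rest of this section $\sigma=I$, $u_0=0$ and $f=0$, and
$\bP_{\theta,\cA_0}$ denotes the law of $u$. We write
$\|\bP-\bQ\|_\TV:=\sup_E|\bP(E)-\bQ(E)|$.

The basic step replaces part of the damping of one mode by a conservative
coupling to many fast modes. Fix an $m\times m$ matrix $G$, a unit vector
$e\in\bR^m$ and $c>0$. Take finitely many rates $\mu_j>0$, weights $p_j>0$ with
$\sum_jp_j=1$, and signs $\epsilon_j=\pm1$. Put $g_j:=\sqrt{c\mu_jp_j}$. Let
$\bQ_\epsilon$ be the law on $[0,T]$ of
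\begin{equation}\label{eq:coupled}
dx=-\Big(Gx+e\sum_j\epsilon_jg_jy_j\Big)dt+dw,\qquad
dy_j=-\big(\mu_jy_j-\epsilon_jg_j(e,x)\big)dt+dw_j,
\end{equation}
and let $\bQ'$ be the law of
\begin{equation}\label{eq:damped}
dx=-\big(Gx+c\,(e,x)e\big)dt+dw,\qquad dy_j=-\mu_jy_j\,dt+dw_j .
\end{equation}
Both systems start at zero and are driven by independent standard Brownian
motions. Let $\bar\bQ$ be the average of $\bQ_\epsilon$ over all choices of
signs.

\begin{lemma}\label{lem:step}
If $\min_j\mu_j\to\infty$ and $\sum_jg_j^4\to0$, then
$\|\bar\bQ-\bQ'\|_\TV\to0$.
\end{lemma}

\begin{proof}
We work under the law of \eqref{eq:damped} with $c$ replaced by zero. Norms and
inner products of functions of time are those of $L^2(0,T)$. Put
\[
\chi:=(e,x),\quad w_0:=(e,w),\quad
\phi_j(s):=\int_s^Te^{-\mu_j(t-s)}dw_0(t),\quad
\zeta_j:=g_j\int_0^T(\chi-\phi_j)\,dw_j .
\]
Since $\int y_j\,dw_0=\int\phi_j\,dw_j$, Girsanov's theorem gives the densities
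of $\bQ_\epsilon$ and $\bQ'$:
\begin{align*}
\log L_\epsilon&=\sum_j\epsilon_j\zeta_j
-\frac12\Big\|\sum_j\epsilon_jg_jy_j\Big\|^2-\frac12\sum_jg_j^2\|\chi\|^2,\\
\log L'&=-c\int_0^T\chi\,dw_0-\frac{c^2}2\|\chi\|^2 .
\end{align*}
Tilt the uniform law of the signs by $\exp(\sum_j\epsilon_j\zeta_j)$. The signs
stay independent, and their means become $\tanh\zeta_j$. By Jensen's inequality
for the tilted law, the density $\bar L$ of $\bar\bQ$ satisfies
\[
\log\bar L\ge\sum_j\log\cosh\zeta_j
-\frac12\sum_jg_j^2\big(\|\chi\|^2+\|y_j\|^2\big)
-\frac12\Big\|\sum_jg_jy_j\tanh\zeta_j\Big\|^2 .
\]

Each moment of $\zeta_j/g_j$ and of $\|y_j\|$ is bounded uniformly in $\mu_j$.
Also $\log\cosh a\ge a^2/2-a^4/12$ and $|\tanh a-a|\le|a|^3/3$. So we may replace
the two nonlinear sums by $\frac12\sum_j\zeta_j^2$ and $\sum_jg_j\zeta_jy_j$,
with errors of order $\sum_jg_j^4$ in $L^1$.

Given $w$, the pairs $(\zeta_j,y_j)$ are independent. Hence $\sum_j\zeta_j^2$ and
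$\sum_jg_j\zeta_jy_j$ differ from their conditional expectations by terms with
second moments of order $\sum_jg_j^4$. These conditional expectations are
\[
\sum_jg_j^2\|\chi-\phi_j\|^2\quad\text{and}\quad
c\sum_jp_j\cR_j(\chi-\phi_j),\qquad
\cR_j\varphi(t):=\mu_j\int_0^te^{-\mu_j(t-s)}\varphi(s)\,ds .
\]
The $\cR_j$ are contractions of $L^2(0,T)$, so the second expression is bounded
in probability. Therefore
\begin{align*}
\log\bar L\ge{}&-c\sum_jp_j\mu_j(\chi,\phi_j)
+\frac c2\sum_jp_j\mu_j\big(\|\phi_j\|^2-\|y_j\|^2\big)\\
&-\frac{c^2}2\Big\|\sum_jp_j\cR_j(\chi-\phi_j)\Big\|^2+o_\bP(1).
\end{align*}

As $\mu_j\to\infty$, $\cR_j$ tends strongly to the identity. Using the stochastic
Fubini theorem, we get the following limits in mean square:
\[
\mu_j(\chi,\phi_j)=\int_0^T\cR_j\chi\,dw_0\to\int_0^T\chi\,dw_0,\qquad
\cR_j(\chi-\phi_j)\to\chi .
\]
The variables $\mu_j\|\phi_j\|^2$ and $\mu_j\|y_j\|^2$ have the same law, with
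mean $T/2+O(1/\mu_j)$ and variance $O(1/\mu_j)$. Since the $p_j$ sum to one, we
conclude that $\log\bar L\ge\log L'+o_\bP(1)$. The variable $L'$ is integrable
and does not depend on the $\mu_j,p_j$. By dominated convergence,
$\|\bar\bQ-\bQ'\|_\TV=\bE(L'-\bar L)^+\to0$.
\end{proof}

\begin{theorem}[Hidden eddy viscosity]\label{thm:hide}
Assume \emph{(i)} and $\sum_k\nu_k^{-2}=\infty$. Let $0<\theta<\theta'$,
$\rho:=\sqrt{\theta'(\theta'-\theta)}$ and $\varepsilon>0$. There is a random
antisymmetric operator $\cA_0:V\to V^*$, with
$\|\Lambda^{-1}\cA_0\Lambda^{-1}\|\le2\rho$, such that
\[
\big\|\bE\,\bP_{\theta,\cA_0}-\bP_{\theta',0}\big\|_\TV\le\varepsilon ,
\]
where the expectation is over $\cA_0$. Consequently, statement \emph{(c)} of
Theorem~\ref{thm:main} fails.
\end{theorem}

\begin{proof}
We will choose finite sets $\cB_1,\cB_2,\ldots\subset\bN$ such that $\min\cB_k$
exceeds $k$ and all elements of the earlier sets. Given weights $p_j$ that sum to
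one on each $\cB_k$, and independent uniform signs $\epsilon_j$, define
\begin{equation}\label{eq:A0}
\cU h_k:=\sum_{j\in\cB_k}\epsilon_j\sqrt{p_j}\,h_j,\qquad
\cA_0:=\rho\,\Lambda(\cU^*-\cU)\Lambda .
\end{equation}
The sets are disjoint, so $\cU$ is an isometry and $\cA_0$ obeys the stated
bound. We pass from $\theta'\cA_1$ to $\theta\cA_1+\cA_0$ through the operators
\[
\cA^{(k)}:=\Lambda D_k\Lambda,\qquad
D_k:=\theta P_k+\theta'(I-P_k)+\rho\,(P_k\cU^*-\cU P_k),\qquad k\ge0,
\]
where $P_0=0$. Note that $\cA^{(k)}$ involves only $\cB_1,\dots,\cB_k$. Let
$\bP^{(k)}_\epsilon$ be the law of the corresponding solution, and let
$\bar\bP^{(k)}$ be its average over the signs. Thus
$\bar\bP^{(0)}=\bP_{\theta',0}$.

\medskip\noindent\textit{Step 1: choice of $\cB_k$.}
Suppose that the earlier sets are chosen, and fix their signs. Let $m\ge k$ be at
least as large as all their elements, and take $\cB_k\subset(m,\infty)$. Put
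$x=(u_1,\dots,u_m)$ and $y_j=u_j$ for $j\in\cB_k$. These modes solve
\eqref{eq:damped} under $\bP^{(k-1)}_\epsilon$ and \eqref{eq:coupled} under
$\bP^{(k)}_\epsilon$, with
\[
e=h_k,\qquad c=(\theta'-\theta)\nu_k,\qquad\mu_j=\theta'\nu_j,
\]
and with a matrix $G$ that does not depend on $\cB_k$. Indeed,
$\rho^2\nu_k\nu_jp_j=c\mu_jp_j$. The remaining modes are independent of these,
and have the same law in both cases.

Take $p_j$ proportional to $\nu_j^{-2}$. Then
\[
\sum_{j\in\cB_k}g_j^4=(c\theta')^2\Big(\sum_{j\in\cB_k}\nu_j^{-2}\Big)^{-1}.
\]
Because the series diverges, we can make this as small, and $\min\cB_k$ as large,
as we wish. The earlier signs take finitely many values. So
Lemma~\ref{lem:step} provides a set $\cB_k$ for which
$\|\bar\bP^{(k)}-\bar\bP^{(k-1)}\|_\TV\le2^{-k}\varepsilon$.

\medskip\noindent\textit{Step 2: passage to the limit.}
Fix all the signs. The operators $D_k^*$ converge strongly to
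$\theta+\rho(\cU-\cU^*)$, and their symmetric parts are at least $\theta$. Hence,
for $\lambda>0$,
\[
(\lambda+\cA^{(k)*})^{-1}
=\Lambda^{-1}(\lambda\Lambda^{-2}+D_k^*)^{-1}\Lambda^{-1}
\]
converges strongly to $(\lambda+\cA^*)^{-1}$, where $\cA=\theta\cA_1+\cA_0$. By
the Trotter--Kato theorem, the adjoint semigroups converge strongly. If all the
equations are driven by the same $W$, each Fourier mode therefore converges in
$L^2(\Omega\times[0,T])$. Thus $\bP^{(k)}_\epsilon\to\bP_{\theta,\cA_0}$ weakly,
and the same holds after averaging over the signs. Total variation is lower
semicontinuous under weak convergence, so Step~1 gives the required bound.

Finally, let $\widehat\theta_l$ be a sequence as in Theorem~\ref{thm:main}(c).
The probability of $\{\widehat\theta_l<(\theta+\theta')/2\}$ would tend to zero
under $\bP_{\theta',0}$. By dominated convergence, it would tend to one under
$\bE\,\bP_{\theta,\cA_0}$. This is impossible when $\varepsilon<1$.
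\end{proof}

\subsection{A single limit in the number of modes does not suffice}

The next result holds whether or not \eqref{eq:HS} is satisfied. It applies in
particular to the MLE and to the TFE of \cite{CGH18}, computed as if $\cA_0=0$.
It also shows that $\tau$ and $n$ in \eqref{eq:TFE} cannot be tied to $N$ in a
way that works for all models, even if they are chosen from the first $N$ modes.

\begin{theorem}\label{thm:finite}
Assume \emph{(i)}, and let $0<\theta<\theta'$ and
$\rho=\sqrt{\theta'(\theta'-\theta)}$. Let $\widehat\theta_N$ be Borel functions
of $u_1,\dots,u_N$ such that $\widehat\theta_N\to\theta'$ in probability under
$\bP_{\theta',0}$. Then there are a deterministic antisymmetric $\cA_0$, with
$\|\Lambda^{-1}\cA_0\Lambda^{-1}\|\le2\rho$, and integers $N_k\to\infty$ such
that
\[
\lim_{k\to\infty}\widehat\theta_{N_k}=\theta',\qquad
\bP_{\theta,\cA_0}\text{-a.s.}
\]
\end{theorem}

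\begin{proof}
Consider first \eqref{eq:coupled} with $M$ fast modes, all of rate $\mu$ and
weight $1/M$. For every choice of signs, the pair
$(x,M^{-1/2}\sum_j\epsilon_jy_j)$ solves \eqref{eq:coupled} with a single fast
mode of rate $\mu$ and sign $+1$. If $M=\lceil\mu^3\rceil$, then
$\sum_jg_j^4=c^2\mu^2/M\to0$ as $\mu\to\infty$. By Lemma~\ref{lem:step}, the law
of $x$ in the system with a single fast mode therefore converges in total
variation, as $\mu\to\infty$, to the law of $x$ in \eqref{eq:damped}.

Now use \eqref{eq:A0} with $\cB_k=\{j_k\}$ and all signs equal to $+1$, and write
$\bP^{(k)}$ for the intermediate laws. Suppose that $N_i$ and $j_i$ are chosen
for $i<k$. The law $\bP^{(k-1)}$ is equivalent to $\bP_{\theta',0}$, since the
drifts differ only in a closed finite system of modes. So we can choose $N_k$,
larger than $k$ and all earlier $N_i$ and $j_i$, with
\[
\bP^{(k-1)}\big(|\widehat\theta_{N_k}-\theta'|>2^{-k}\big)\le2^{-k}.
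\]
By the first paragraph, we can then choose $j_k>N_k$ so that the laws of
$(u_1,\dots,u_{N_k})$ under $\bP^{(k)}$ and $\bP^{(k-1)}$ are within $2^{-k}$ in
total variation.

As in Step~2 above, $\bP^{(k)}\to\bP_{\theta,\cA_0}$ weakly. Hence the laws of
the first $N_k$ modes under $\bP_{\theta,\cA_0}$ and $\bP^{(k-1)}$ are within
$\sum_{i\ge k}2^{-i}$ of each other. Therefore
$\bP_{\theta,\cA_0}(|\widehat\theta_{N_k}-\theta'|>2^{-k})\le3\cdot2^{-k}$, and
the Borel--Cantelli lemma applies.
\end{proof}

\section{Examples}\label{sec:ex}

For the Laplacian on a smooth bounded domain in $\bR^d$, or on the torus, $\nu_k$
is of order $k^{2/d}$. Condition \eqref{eq:HS} then reads $d\le3$. For
$(-\Delta)^\beta$ it reads $d<4\beta$.

\begin{example}\label{ex:abs}
Let $\cN$ be any skew-adjoint operator on $H$, possibly unbounded. Let $\cN'$ be
a bounded operator such that $\fb(h,h):=(\cN'\Lambda h,\Lambda h)$ obeys the
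bound in (ii). Then
\[
\cA:=\Lambda(\theta+\cN+\cN')\Lambda,
\]
with its natural domain, satisfies (ii). Indeed, for large $\lambda$ the operator
$\lambda\Lambda^{-2}+\theta+\cN+\cN'$ is the sum of a skew-adjoint operator and
a bounded coercive one, so it is invertible. Hence $\lambda+\cA$ is accretive and
onto, and the Lumer--Phillips theorem applies. Taking $\cN$ bounded and $\cN'=0$
gives all bounded antisymmetric operators $\cA_0:V\to V^*$.
\end{example}

\begin{example}
On the torus of dimension $d\le3$, consider
\[
du+\big(-\theta\Delta u+p(\partial)u+\nabla\cdot(a\nabla u)+b\cdot\nabla u
+cu\big)dt=\sigma(x)\,dW .
\]
Here $p$ is a real odd polynomial of any degree. The functions $a,b,c,\sigma$ and
$1/\sigma$ are bounded and measurable, and the matrix $a(x)$ is antisymmetric.
This is a case of Example~\ref{ex:abs}, with $\cA_1=I-\Delta$,
$\cN=p(\partial)\cA_1^{-1}$ and $\alpha=1/2$. So $\theta$ is recovered exactly
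without any knowledge of $p,a,b,c$ or $\sigma$, although the dispersion may be of
higher order than the viscous term.
\end{example}

\begin{example}
Let $\mathcal O\subset\bR^d$, $d\le3$, be a smooth bounded domain, and consider
\[
du+(-\theta\Delta u+b\cdot\nabla u)\,dt=\sigma\,dW,\qquad
u|_{\partial\mathcal O}=0,
\]
with $\sigma$ as in (iii). The velocity $b\in L^2(\mathcal O;\bR^d)$ is
divergence free and unknown. For $d=3$ this class is supercritical, the
scale-invariant space being $L^3$. Let $\dom(\cA)$ consist of those $h\in H_0^1$
for which $-\theta\Delta h+b\cdot\nabla h\in L^2$.

The Galerkin method shows that $\cA$ is onto. For the energy identity we follow
Zhikov \cite{Zh}, and test $\cA h$ with the truncation
$h^M=(-M)\vee h\wedge M$. The transport term vanishes, because $h^M\nabla h$ is
the gradient of a function in $H_0^1$. Letting $M\to\infty$ gives
$(\cA h,h)=\theta\|\nabla h\|^2$. Thus (ii) holds with $\fb=0$, and
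Theorem~\ref{thm:recover} recovers the molecular diffusivity.
\end{example}

\section{Appendix}

\noindent\textit{Proof of Lemma~\ref{lem:det}.}
(a) If $h\in\dom(\cA)$ and $g$ is continuously differentiable, then $x$ is a
classical solution, and \eqref{eq:energy} follows by differentiating $\|x\|^2$.
In general we approximate $h$ and $g$. By \eqref{eq:energy} and coercivity, the
approximating solutions are Cauchy in $L^2(0,t;V)$, so the identity passes to the
limit.

(b) For $x_1,\dots,x_m\in\dom(\cA)$, let $\gamma(t)$ be the Gram determinant of
$S_tx_1,\dots,S_tx_m$. While $\gamma(t)>0$, let $e_1,\dots,e_m$ be an orthonormal
basis of their span. By Ky Fan's principle,
\[
\gamma'(t)=-2\gamma(t)\sum_{i\le m}(\cA e_i,e_i)
\le-\theta\gamma(t)\sum_{i\le m}\nu_i .
\]
Since $\dom(\cA)$ is dense, the singular values of $S_t$ satisfy
$\prod_{i\le m}s_i(S_t)^2\le\prod_{i\le m}e^{-\theta\nu_it}$ for all $m$. We use
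the standard fact \cite[Chapter 1]{Sim} that domination of all partial sums of
nonincreasing sequences is preserved by increasing convex functions. Applied to
the logarithms, it gives
\[
\sum_{i\le m}s_i(S_t)^2\le\sum_{i\le m}e^{-\theta\nu_it},
\]
and hence the first claim. For a projection $\Pi$ of rank $m$, we get
\[
\tr(\Pi C)=\int_0^\infty\|\Pi S_t\sigma\|_\HS^2\,dt
\le\|\sigma\|^2\sum_{i\le m}(\theta\nu_i)^{-1}.
\]
The same fact, applied to the eigenvalues of $P_NCP_N$ for every $N$, shows that
$\|C\|_\HS^2\le\|\sigma\|^4\theta^{-2}\sum_i\nu_i^{-2}$. Injectivity follows from
(iii).

(c) On the complexification of $H$, let $R_\omega:=(i\omega+\cA)^{-1}$. By
Plancherel's theorem the representation holds with
$F(\omega)=(\Lambda R_\omega\sigma)(\Lambda R_\omega\sigma)^*$. If
$x=R_\omega g$, then
\[
\tfrac\theta2\|\Lambda x\|^2\le\operatorname{Re}(g,x)
\le\|\Lambda^{-1}g\|\,\|\Lambda x\| .
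\]
So $\Lambda R_\omega$ is the product of an operator of norm at most $2/\theta$
and $\Lambda^{-1}$. Hence
$\|F(\omega)\|_\HS\le4\theta^{-2}\|\sigma\|^2\|\Lambda^{-2}\|_\HS$.
\hfill$\Box$

\bigskip\noindent\textit{Proof of Lemma~\ref{lem:dec}.}
Choose $\mu$ with $K\mu^{\alpha-1}\le\theta/4$, put $c:=K\mu^\alpha$, and choose
$m$ with $c\le\theta\nu_m/4$. By \eqref{eq:young}, $\bar\cA:=\cA+cP_m$ is
coercive, and it satisfies (ii). The identity
$S_t=\bar S_t+c\int_0^t\bar S_{t-s}P_mS_s\,ds$ and the stochastic Fubini theorem
show that $u$ solves \eqref{eq:main} with the operator $\bar\cA$ and the forcing
$\bar f:=f+cP_mu$. This forcing satisfies (iv).

Switch $\bar f$ off when $\int_0^t\|\sigma^{-1}\bar f\|^2ds$ reaches $R$. By
Girsanov's theorem, the law of the resulting solution is equivalent to that of
the unforced one. The resulting solution equals $u$ with probability tending to
one as $R\to\infty$. Hence the law of $u$ is absolutely continuous with respect
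to the unforced law. So we may assume that $\cA$ is coercive and $f=0$.

Let $t_i:=(3i-3)\ell$, and let $y^{(i)}$ be the $i$-th window of the solution
started from zero at time $t_i$. The $y^{(i)}$ have a common law $\pi$, and
$y^{(i)}$ is independent of $\mathscr F_{t_i}$. We have
\[
u^{(i)}(t)=y^{(i)}(t)+S_{t+\ell/2}\,x_i,\qquad
x_i:=S_{t_i+\ell/2}u_0+\int_0^{t_i}S_{t_i+\ell/2-s}\,\sigma\,dW(s).
\]
The variable $x_i$ is $\mathscr F_{t_i}$-measurable. It takes values in $H$,
because $\int_{\ell/2}^\infty\|S_t\|_\HS^2\,dt<\infty$ by
Lemma~\ref{lem:det}(b). For any $x\in H$ and $t\ge0$,
\[
S_{t+\ell/2}\,x=\int_{-\ell/2}^0S_{t-s}\,\sigma g(s)\,ds,\qquad
g(s):=\tfrac2\ell\,\sigma^{-1}S_{s+\ell/2}\,x .
\]
So adding this path to $y^{(i)}$ amounts to a Cameron--Martin shift of the noise
in the gap before the window. Therefore the conditional law of $u^{(i)}$ given
$\mathscr F_{t_i}$ is equivalent to $\pi$. The earlier windows are
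$\mathscr F_{t_i}$-measurable, so the joint law of the four windows is equivalent
to $\pi^{\otimes4}$.

The stationary solution on $[0,2\ell]$ has the same decomposition, with
$x=\int_{-\infty}^{-\ell}S_{-\ell/2-s}\,\sigma\,dW(s)$. Its law is therefore also
equivalent to $\pi$.\hfill$\Box$

\bigskip\noindent\textit{Proof of Proposition~\ref{prop:mom}.}
Let $\cJ:=\{m+1,\dots,n\}$ and $\beta:=B_n-B_m$. We apply
Lemma~\ref{lem:series}(b) to two arrays indexed by $j\in\cJ$ and $k\in\bN$:
\[
\xi^Y_{jk}(r):=\int_0^\ell z_j(t)z_k(t+r)\,dt,\quad r\in[0,\tau],\qquad
\xi^X_{jk}:=\int_0^\ell z_j(t)u_k(t+r_0)\,dt,
\]
where $r_0\in\{0,\tau\}$. The entries of the first array lie in $L^2(0,\tau)$.
The means are $\ell\,\Gamma_{kj}(r)$ and $\ell\sqrt{\nu_j}(S_{r_0}Ch_j,h_k)$. By
\eqref{eq:Gamma} and $\|S_{r_0}\|\le1$, their squared norms are $\lesssim\beta$.
All the claims will follow once we show that both covariance operators satisfy
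\begin{equation}\label{eq:Sigma}
\|\Sigma\|\lesssim1,\qquad\|\Sigma\|_\HS^2\lesssim\beta .
\end{equation}
It suffices to prove this for the arrays restricted to $k\le N$, uniformly in
$N$.

If $g$ is a standard Gaussian vector and $\tilde g$ is an independent copy, then
$\Var(Mg,g)\le2\|M\|_\HS^2=2\,\bE(M\tilde g,g)^2$ for every matrix $M$. Hence
$0\le\Sigma\le2\tilde\Sigma$, where $\tilde\Sigma$ is the covariance obtained by
replacing the first factor $z_j$ with an independent copy $\tilde z_j$. So we
need \eqref{eq:Sigma} only for $\tilde\Sigma$.

By Lemma~\ref{lem:det}(c), the covariance operator of $z$ on $L^2(\bR\times\bN)$
has norm at most $\kappa$. Therefore, for test arrays $a$,
\begin{align*}
\bE\Big(\sum_{j,k}\int_0^\ell\!\!\int_0^\tau
a_{jk}(r)\tilde z_j(t)z_k(t+r)\,dr\,dt\Big)^2&\le\kappa^2\ell\,\|a\|^2,\\
\bE\Big(\sum_{j,k}a_{jk}\int_0^\ell\tilde z_j(t)u_k(t+r_0)\,dt\Big)^2
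&\le\kappa\ell\,\|C\|\,\|a\|^2 .
\end{align*}
This proves the first bound in \eqref{eq:Sigma}.

For the second, put $\Theta_{jj'}(x):=(\ell-|x|)^+\Gamma_{jj'}(x)$. By
\eqref{eq:Gamma},
\[
\sum_{j,j'\in\cJ}\int_\bR\Theta_{jj'}(x)^2\,dx\le2\ell^2\beta/\theta .
\]
For $\xi^Y$, the kernel of $\tilde\Sigma$ is
$\int\Theta_{jj'}(x)\Gamma_{kk'}(x+r-r')\,dx$. Plancherel's theorem in the
variable $r-r'$ gives
\[
\|\tilde\Sigma\|_\HS^2\le\frac\tau{2\pi}\int\|F(\omega)\|_\HS^2
\sum_{j,j'\in\cJ}|\widehat\Theta_{jj'}(\omega)|^2\,d\omega
\le2\tau\kappa^2\ell^2\beta/\theta .
\]
For $\xi^X$, we have $\tilde\Sigma=\int_{-\ell}^\ell\Theta(x)\otimes C(x)\,dx$,
where $C(x)=C(-x)^*=P_NS_xCP_N$ for $x\ge0$. Since
$\|C(x)\|_\HS\le\|C\|_\HS$, the Cauchy--Schwarz inequality gives
$\|\tilde\Sigma\|_\HS^2\lesssim\beta$.\hfill$\Box$

\bigskip\noindent\textit{Proof of Lemma~\ref{lem:short}.}
(a) For $\varphi\in L^2(\bR;H)$ and $a<b$, put
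\[
\cK_t\varphi:=\int_{-\infty}^tS_{t-s}\sigma\varphi(s)\,ds,\qquad
\cT\varphi:=(\Lambda\cK_t\varphi)_{t\in[a,b]},\qquad
(\cM\varphi)(t):=1_{[a,b]}(t)\,\sigma^*\cK_t\varphi .
\]
These operators are bounded, with $\cT$ taking values in $L^2(a,b;H)$. We have
$\cK_t\cK_t^*=C$, and $\cT\cT^*$ has the kernel $\Gamma(t-s)$. The first operator
is Hilbert--Schmidt by Lemma~\ref{lem:det}(b), and the second by \eqref{eq:Gamma}
and $B_\infty<\infty$. Thus $\cK_t$ and $\cT$ belong to the Schatten class of
order four.

Write $\fd(h,h')=(D\Lambda h,\Lambda h')$, with $D$ bounded and self-adjoint. The
energy identity for $x(t)=\cK_t\varphi$ reads
\begin{equation}\label{eq:op}
\cK_b^*\cK_b-\cK_a^*\cK_a+2\,\cT^*D\cT=\cM+\cM^* .
\end{equation}
The left-hand side is Hilbert--Schmidt. On the set $\{s<t,\ a\le t\le b\}$, the
right-hand side has the kernel $\sigma^*S_{t-s}\sigma$. Hence
$\int_0^\infty\|\sigma^*S_r\sigma\|_\HS^2\,dr<\infty$, and (iii) gives
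$\tr C<\infty$.

(b) By (a), $u(t)$ and $u'(t)$ take values in $H$. Define the martingale
increments
\[
dM:=(u',\sigma\,dW)+(u,\sigma\,dW').
\]
Let $\{e_i\}$ be an orthonormal basis of $L^2(\bR;H)$. The map
$I(Q):=\sum_{i,l}(Qe_i,e_l)W(e_i)W'(e_l)$ is an isometry from the
Hilbert--Schmidt operators into $L^2(\Omega)$. With
$G_N(t):=(P_Nu(t),P_Nu'(t))$, we have
\[
G_N(t)=I(\cK_t^*P_N\cK_t),\qquad
\int_a^b\fd(P_Nu,P_Nu')\,dt=I(\cT^*P_NDP_N\cT),
\]
and $M(b)-M(a)=I(\cM+\cM^*)$. Since $P_N\cK_t\to\cK_t$ and $P_N\cT\to\cT$ in the
Schatten norm of order four, \eqref{eq:op} gives
\begin{equation}\label{eq:ito}
G_N(a)-G_N(b)-2\int_a^b\fd(P_Nu,P_Nu')\,dt\longrightarrow M(a)-M(b).
\end{equation}
The convergence is in $L^2$, and hence in $L^4$ by Theorem~\ref{thm:tools}(a).

Fix $\tau$ and $n$. Let $v_j:=\sum_{k\le N}v_{jk}h_k$, and for a symmetric form
$\mathfrak q$ put
\[
Y_N^{\mathfrak q}:=2\sum_{j\le n}\int_0^\tau\mathfrak q(v_j(r),v_j'(r))\,dr .
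\]
Then $Y_N^\fd=\theta Y_{\tau,n,N}+Y_N^\fb$. We write $Y_N^0$ when $\mathfrak q$
is the inner product of $H$.

By the definition of $v$ and $v'$, the variables $X_{\tau,n,N}-Y_N^\fd$ and
$Y^0_N$ are integrals over a time $t\in[0,\ell]$ for $u$ and a time
$s\in[0,\ell]$ for $u'$. Substitute $s=t+\delta$, where $|\delta|\le\ell$ and $t$
runs over an interval $E_\delta\subset[0,\ell]$. The pair $(u,u'(\cdot+\delta))$
has the law of $(u,u')$. So, for fixed $\delta$, the integral in $t$ for
$X_{\tau,n,N}-Y_N^\fd$ has the law of
\[
\int_{E_\delta}\sum_{j\le n}z_j(t)z'_j(t)
\Big(G_N(t)-G_N(t+\tau)-2\int_t^{t+\tau}\fd(P_Nu,P_Nu')\,dr\Big)dt .
\]
By \eqref{eq:ito}, stationarity and the stochastic Fubini theorem, this converges
in $L^2$, uniformly in $\delta$, to the It\^o integral
\[
-\int_0^{2\ell}J_n(E_\delta\cap[r-\tau,r])\,dM(r).
\]
By \eqref{eq:J} and Theorem~\ref{thm:tools}(a), the $L^4$ norm of the integrand
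is $\lesssim\tau\psi(\tau)$. By (a), the $L^2$ norm of $d\langle M\rangle/dr$ is
$\lesssim1$. Integrating over $\delta$, we obtain
\begin{equation}\label{eq:b1}
\limsup_{N\to\infty}\|X_{\tau,n,N}-Y_N^\fd\|_2\lesssim\tau\psi(\tau).
\end{equation}
For $Y^0_N$, the integral in $t$ has the law of
$2\int_0^{2\ell}J_n(E_\delta\cap[r-\tau,r])G_N(r)\,dr$. As
$\|G_N(r)\|_4\lesssim\|C\|_\HS$, we get
\begin{equation}\label{eq:b2}
\|Y^0_N\|_2\lesssim\tau\psi(\tau).
\end{equation}

It remains to bound $Y_N^\fb$. Let $\bar\Sigma$ be the second moment operator of
$(v_j)_{j\le n}$, and let $Q$ be the operator that represents $\mathfrak q$ on
$L^2(0,\tau;P_NH)^n$. Since $v'$ is an independent copy of $v$,
\[
\|Y_N^{\mathfrak q}\|_2=2\,\|\bar\Sigma^{1/2}Q\bar\Sigma^{1/2}\|_\HS .
\]
If $-Q_2\le Q_1\le Q_2$ are compact, then $\|Q_1\|_\HS\le\|Q_2\|_\HS$, as one
sees in an eigenbasis of $Q_1$. So \eqref{eq:young} implies
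\[
\|Y_N^\fb\|_2\le K\big(\mu^{\alpha-1}\|Y_{\tau,n,N}\|_2
+\mu^\alpha\|Y_N^0\|_2\big).
\]
Together with \eqref{eq:b1} and \eqref{eq:b2}, this proves (b).

(c) Take $[a,b]=[0,\tau]$, so that $\|J([0,\tau])\|_2=\|\cT^*\cT\|_\HS$. If
$\varphi$ is supported in $(-\infty,0]$, then \eqref{eq:energy} gives
\[
\|\cT\varphi\|^2\gtrsim\|\cK_0\varphi\|^2-\|S_\tau\cK_0\varphi\|^2\ge0 .
\]
Since $\cK_0\varphi$ depends only on the restriction of $\varphi$ to
$(-\infty,0]$, it follows that
\[
\|J([0,\tau])\|_2\gtrsim\|\cK_0^*\cK_0-\cK_0^*S_\tau^*S_\tau\cK_0\|_\HS .
\]
The two operators on the right have the same nonzero eigenvalues as $C$ and
$S_\tau CS_\tau^*=C-C_\tau$, respectively, where
$C_\tau:=\int_0^\tau S_r\sigma\sigma^*S_r^*\,dr$.

The sum $\|Q\|_{(m)}$ of the $m$ largest singular values is a norm, and it is at
most $\sqrt m\,\|Q\|_\HS$. Let $e_1^\tau,\dots,e_m^\tau$ be orthonormal
eigenvectors for the $m$ largest eigenvalues of $C-C_\tau$. Then
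\[
\sqrt m\,\|J([0,\tau])\|_2\gtrsim\|C\|_{(m)}-\|C-C_\tau\|_{(m)}
\ge\sum_{i\le m}(C_\tau e_i^\tau,e_i^\tau).
\]
As $\tau\to0$, $\|C_\tau\|\to0$. So these $m$ eigenvalues tend to those of $C$,
which are positive. Since $C$ is compact, the eigenvalue equation shows that the
vectors $e_i^\tau$ are relatively compact along every sequence $\tau\to0$. The
operators $C_\tau/\tau$ are uniformly bounded and converge strongly to
$\sigma\sigma^*$. Hence
\[
\liminf_{\tau\to0}\,(C_\tau e_i^\tau,e_i^\tau)/\tau\ge\|\sigma^{-1}\|^{-2}.
\]
Thus $\liminf_{\tau\to0}\|J([0,\tau])\|_2/\tau\gtrsim\sqrt m$ for every $m$. The
claim about $\psi$ follows from \eqref{eq:J}.\hfill$\Box$

\bigskip
We end with the classical inequalities used above and one consequence of them.
Let $\cP_4$ be the $L^2$ closure of the polynomials of degree at most four in a
jointly Gaussian family.

\begin{theorem}\label{thm:tools}
There is a universal constant $c$ with the following properties.
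\begin{enumerate}[\upshape(a)]
\item \emph{(Hypercontractivity \cite[Chapter 5]{Jan}.)} If $Y\in\cP_4$, then
$\|Y\|_4\le c\|Y\|_2$.
\item \emph{(Carbery and Wright \cite{CW}.)} If $Y\in\cP_4$ is not zero, then
$\bP(|Y|\le\varepsilon\|Y\|_2)\le c\,\varepsilon^{1/4}$ for all
$\varepsilon>0$.
\item \emph{(Maximal inequality \cite[Theorem 10.2]{Bil}.)} Let $m_k\ge0$, and
suppose that $\bE(\sum_{a<k\le b}\eta_k)^4\le(\sum_{a<k\le b}m_k)^2$ for all
$0\le a<b\le n$. Then, for $x>0$,
\[
\bP\Big(\max_{b\le n}\Big|\sum_{k\le b}\eta_k\Big|\ge x\Big)
\le c\,x^{-4}\Big(\sum_{k\le n}m_k\Big)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:series}
\emph{(a)} Let $\eta_k\in\cP_4$ and $m_k\ge0$ satisfy
$\bE(\sum_{a<k\le b}\eta_k)^2\le\sum_{a<k\le b}m_k$ for all $a<b$. If
$\sum_km_k<\infty$, then $\sum_k\eta_k$ converges a.s. and in $L^2$. Otherwise
$\sum_{k\le n}\eta_k=o(\sum_{k\le n}m_k)$ a.s.

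\emph{(b)} Let $\xi_k$ be square integrable random elements of separable Hilbert
spaces $H_k$. Let $\xi'$ be an independent copy of $\xi=(\xi_k)$, and assume that
$(\xi_k,\xi_k')\in\cP_4$. Suppose that the mean $\bar\xi$ belongs to
$\bigoplus_kH_k$, and that the covariance $\Sigma$ is a Hilbert--Schmidt operator
on this space. Then $\sum_k(\xi_k,\xi'_k)$ converges a.s. and in $L^2$. The sum
has mean $\|\bar\xi\|^2$ and variance $2(\Sigma\bar\xi,\bar\xi)+\|\Sigma\|_\HS^2$.
\end{lemma}

\begin{proof}
(a) By Theorem~\ref{thm:tools}(a), the maximal inequality applies with a constant
multiple of $m_k$. If $\sum_km_k<\infty$, we apply it to the tails of the series,
and find that the partial sums are a.s. Cauchy. Otherwise we apply it with
$x=\varepsilon2^i$ and the largest $n$ such that $\sum_{k\le n}m_k\le2^{i+1}$.
The resulting probabilities are $O(\varepsilon^{-4}4^{-i})$, and the
Borel--Cantelli lemma gives the claim.

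(b) Let $\bar\Sigma_{kl}$ be the blocks of $\Sigma+\bar\xi\otimes\bar\xi$. By
independence,
\[
\bE\Big(\sum_{a<k\le b}(\xi_k,\xi_k')\Big)^2
=\sum_{a<k,l\le b}\|\bar\Sigma_{kl}\|_\HS^2 .
\]
So (a) applies with the summable sequence
$m_k=\sum_l\|\bar\Sigma_{kl}\|_\HS^2$. The mean is $\|\bar\xi\|^2$ by
independence, and the same identity gives the variance.
\end{proof}

\end{document}
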